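# Tight one-round and adaptive query bounds for pruning a hierarchical clustering with an informative metric

Claude

*Autonomous unpublished manuscript*

***Abstract*—Kushagra et al. [1] select a clustering for de-duplication using a number of same-cluster queries proportional to the VC-dimension of the candidate class. Their main application is choosing a pruning of a hierarchical clustering. That class can have VC-dimension linear in the number of records, so their theorem gives no size-independent bound for it. We determine how many queries this task needs. Assume that the metric is $(\alpha,\beta)$-informative, that the normalized correlation loss gives weight $\mu\le 1/2$ to missed duplicates, and that at most a $\mu$ fraction of the pairs are duplicates. We seek a pruning of a given tree with excess loss at most $\mu(4\alpha+\epsilon)$, with probability $9/10$. We show that $O(\log\log(1/\epsilon)/(\mu\beta\epsilon^2))$ queries suffice in one round, and that $O(1/(\mu\beta\epsilon^2))$ adaptive queries suffice. For $\beta\le1/2$ and small $\epsilon$, both bounds are optimal up to absolute constants, even when $\alpha=0$. In the same range, every $r$-round algorithm pays at least an $(r+1)$-fold iterated logarithm of $1/\epsilon$ over the adaptive rate.**

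***Index Terms*—De-duplication, hierarchical clustering, same-cluster queries, lower bounds, adaptivity**

## I. Introduction

Records that describe the same entity are often detected by clustering. A linkage algorithm, however, returns a tree, and someone has to decide where each of its branches should be cut. A domain expert can help by saying whether two records are duplicates. The expert's time is expensive, so we want to ask few questions.

Restricted correlation clustering (RCC) [1], [2] formalizes this task. The learner receives a class $\mathcal F$ of clusterings and looks for the member closest to an unknown target. The algorithm of [1] draws one sample of labelled pairs and returns the member that does best on it. It needs $O(\text{VC-Dim}(\mathcal F)/\epsilon^2)$ labelled pairs. The motivating class consists of the prunings of one or a few trees.

The prunings of a single tree on $n$ records can shatter $n/2$ pairs (Section III). For this class the guarantee of [1] therefore asks for a number of labels linear in $n$. We ask whether any algorithm can avoid the dependence on $n$, and whether drawing a single sample is the best use of the expert.

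Our main result is a lower bound. Let $\mu\le1/2$ be the weight of missed duplicates in the loss, and let $\beta\le 1/2$ be the guaranteed fraction of duplicates among close pairs. For small $\epsilon$, reaching excess loss $\mu\epsilon$ in $r$ rounds of queries requires
$$\Omega\Big(\frac{\log^{(r+1)}(1/\epsilon)}{\mu\beta\epsilon^2}\Big)$$
queries. This holds even if every entity has at most two records and every duplicate pair is close.

We then match this bound for one round and for unrestricted adaptivity, on every tree. The algorithms assume that at most a $\mu$ fraction of all pairs are duplicates. As in [1], they pay an additional error term for the duplicates that the metric misses. Thus $1/\mu$ takes the place of the VC-dimension, and sampling only once costs a factor of $\Theta(\log\log(1/\epsilon))$. We do not prove matching upper bounds for intermediate numbers of rounds.

### A. Related Work

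Correlation clustering was introduced in [3] and same-cluster queries in [4]. RCC is due to [2], and [1] made its sampler efficient through locality sensitive hashing. Both papers bound the number of queries through the VC-dimension. For unrestricted correlation clustering, [6] proves an $\Omega(n/\epsilon^2)$ query lower bound at additive error $\epsilon n^2$.

The closest work on prunings is that of Vitale, Rajagopalan and Gentile [5]. They recover a target that is itself a pruning, with a number of queries logarithmic in the number of prunings. This can be linear in $n$. They also treat the non-realizable case under the pairwise zero-one loss. Our bounds concern the normalized loss and arbitrary targets.

Under the normalized loss, merging small groups is nearly free. The same effect is known for modularity as the resolution limit [7], and McDiarmid and Skerman [8] use it to analyse sampled graphs. We borrow this observation as a starting point. Obtaining the exact rates requires controlling all the remaining scales of the tree together.

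A similar role for adaptivity is known in bandit problems. Median elimination finds a nearly best arm without paying for a union bound [9], and it is optimal [10]. Logarithmic factors can also be removed for combinatorial semi-bandits [12]. Agarwal et al. [11] showed that limiting the number of rounds brings back an iterated logarithm of the number of arms. The tower-type argument at the end of our lower bound follows their idea. Our construction shows that pruning contains a choice among $\Theta(\log(1/\epsilon))$ equally costly arms on every root-to-leaf path.

## II. Preliminaries

Let $X$ be a set of $n$ records and let $C^*$ be an unknown clustering of $X$. Pairs are unordered. A pair is *positive* if it lies inside a cluster of $C^*$ and *negative* otherwise. Let $\gamma_0$ be the fraction of positive pairs, and let $P^+$ and $P^-$ be the uniform distributions on the two kinds of pairs.

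For a clustering $C$, let $\mathrm{cut}(C)$ be the set of pairs that it separates and $\mathrm{in}(C)$ the set of the other pairs. Let $U(C)$ be the fraction of all pairs that lie in $\mathrm{in}(C)$. We write $\log x=\max(1,\ln x)$, and $\log^{(r)}$ for its $r$-fold iterate. All constants hidden in asymptotic notation are absolute unless stated otherwise.

**Definition 1** (Same-cluster queries [4]). *A query on a pair $e$ returns $C^*(e)=1$ if $e$ is positive and $0$ otherwise. An $r$-round algorithm submits its queries in at most $r$ batches. Each batch may depend on the answers to earlier batches. An adaptive algorithm may use any number of rounds.*

**Definition 2** (Normalized correlation loss [2]).
$$L(C)=\mu\,P^+(\mathrm{cut}(C))+(1-\mu)\,P^-(\mathrm{in}(C)).$$

**Definition 3** (Informative metric [2]). *Given a metric $d$ and a threshold $\lambda$, let $K\neq\emptyset$ be the set of close pairs, those at distance at most $\lambda$. Let $K^+$ be the set of positive close pairs. The metric is $(\alpha,\beta)$-informative if $P^+(K)\ge1-\alpha$ and $|K^+|\ge\beta|K|$.*

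**Definition 4** (Trees and prunings). *A hierarchical clustering $T$ is a family of nonempty subsets of $X$, called nodes, any two of which are nested or disjoint. It contains $X$ and all singletons. The weight of a node is $w_v=|v|/n$. A pair is owned by the smallest node containing it. A pruning is a partition of $X$ into nodes. It splits a node $v$ if $v$ strictly contains one of its clusters.*

The pairs cut by a pruning are exactly those owned by the nodes that it splits.

## III. Pruning Selection

**Definition 5** (Pruning selection). *The algorithm receives $X,d,\lambda,T,\mu,\beta$ and $\epsilon$. An instance is valid if $0<\gamma_0\le\mu\le1/2$ and $d$ is $(\alpha,\beta)$-informative. The algorithm is $\epsilon$-accurate if, on every valid instance, with probability at least $9/10$ it returns a pruning $\hat C$ with*
$$L(\hat C)\le\min_{C\text{ a pruning of }T}L(C)+\mu(4\alpha+\epsilon).$$

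We measure error in units of $\mu$ because the clustering into singletons already has loss $\mu$. The term $4\mu\alpha\le2\alpha$ corresponds to the term $3\alpha$ in [1], and we do not optimize it. Query bounds are worst-case bounds.

### A. Relation to practical applications

At $\mu=1/2$, the loss weighs the two error rates equally. At $\mu=\gamma_0$, it is the fraction of misclassified pairs, which is the plain correlation loss of [3]. Defn. 5 covers the whole range between these choices.

Section V of [1] quotes a VC-dimension bound for $s$ trees that depends only on $s$. No such bound holds when the class contains all prunings, as it does in Section III-A of that paper.

**Proposition 6.** *Let $T$ be the complete binary tree on $n\ge4$ records. Its prunings have VC-dimension at least $n/2$. Moreover, for some target that is a pruning, every sample containing $m_+$ positive pairs has an empirical risk minimizer with loss at least $\mu(1-2m_+/n)$.*

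*Proof.* A pruning can merge any subset of the $n/2$ pairs of sibling leaves, so these pairs are shattered. Let the target merge all of them. The pruning that merges only the sampled positive pairs makes no mistake on the sample. It misses at least $n/2-m_+$ positive pairs. □

### B. Solution strategy

Up to an affine change, the loss is the positive mass that a pruning cuts plus a penalty of about $w_v^2/\mu$ for each cluster $v$. An optimal pruning therefore cuts a mass of at most $w_v^2/\mu$ inside any node $v$. The standard error in estimating such a mass is proportional to $w_v$, and the weights of the clusters of a pruning sum to one. This is why $n$ disappears.

It remains to choose among the roughly $\log(1/\epsilon)$ relevant cluster sizes along each path. One round of queries pays for a union bound over these sizes. An adaptive algorithm avoids it by re-examining only the nodes that it keeps selecting.

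## IV. Sampling for Pruning Selection

In Sections IV and V the procedures run with a working accuracy $\epsilon\le1/4$, which we rescale at the end. The proofs of the three lemmas in this section are in the appendix.

We first replace the loss by a simpler cost. Given numbers $\kappa$ and $\theta$, define
$$Q(S)=\frac{|S\cap K^+|}{\kappa},\qquad c(C)=Q(\mathrm{cut}(C))+\theta\,U(C).$$

**Lemma 7** (Calibration). *On a valid instance, one round of $O((1/\beta+1/\mu)/\epsilon^2)$ queries yields $\kappa\ge\beta|K|$ and $\theta\in[1,1/\mu]$ such that the following holds with probability at least $0.98$. We have $Q(K)\le2$, and for every class $\mathcal F$ containing the clustering into singletons and every $C\in\mathcal F$,*
$$L(C)-\min_{\mathcal F}L\le\mu\Big(4\alpha+16\epsilon+4\big(c(C)-\min_{\mathcal F}c\big)\Big).$$

From now on we fix such $\kappa$ and $\theta$, and put $m=\theta/\epsilon^2$.

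To *sample a close pair $e$ at rate $t$*, draw an independent Poisson variable $N_e$ with mean $t/\kappa$. Query $e$ if $N_e>0$, and record $\hat Q(e)=N_eC^*(e)/t$. Then $t\hat Q(e)$ is Poisson with mean $tQ(e)$. We extend $\hat Q$ to sets by summation. Sampling all of $K$ at rate $t$ takes at most $t/\beta$ queries in expectation.

### A. Freezing nodes

A node has *scale* $j$ if $2^{-j-1}<w_v\le2^{-j}$. A node of scale $j$ cannot contain two disjoint nodes of scale $j$. Hence the nodes of scale $j$ inside it are nested.

**Definition 8** (Chains). *A chain $\pi$ of scale $j$ consists of a maximal node of scale $j$, called its top, and all nodes of scale $j$ inside that node. Put*
$$W_\pi=2^{-j},\qquad \tau_\pi=\theta W_\pi^2,\qquad R_\pi=\theta W_\pi/\epsilon .$$
*The chain containing $v$ is $\pi(v)$. The set $H(v)$ consists of the pairs owned by $v$ and by its ancestors in $\pi(v)$.*

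Note that $m\tau_\pi=R_\pi^2$ and $m\epsilon W_\pi=R_\pi$, and that $R_\pi$ halves from one scale to the next. A pruning $C$ has at most one cluster on each chain. Since the tops of one scale are disjoint, as are the clusters of $C$,
$$\sum_{\pi\text{ of scale }j}W_\pi\le2,\qquad\sum_{v\in C}W_{\pi(v)}\le2. \tag{1}$$

**Algorithm 1: Freezing**

1. Sample all of $K$ at rate $m$.
2. Freeze each node $v$ with $R_{\pi(v)}\le1$ or $\hat Q(H(v))>2\tau_{\pi(v)}$.
3. Call a pruning *admissible* if it splits no frozen node.

Fix a pruning $C^\circ$ that minimizes $c$. Call a chain *spoiled* if $C^\circ$ splits one of its frozen nodes. Let $C'$ be obtained from $C^\circ$ by turning each inclusion-maximal top of a spoiled chain into a single cluster.

**Lemma 9.** *The pruning $C'$ is admissible. A chain $\pi$ is spoiled with probability at most $\min(1,R_\pi^{-2})$, and $\mathbf E\,c(C')\le c(C^\circ)+8\epsilon$.*

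### B. Estimating a chain

Let $g(v)$ be the $Q$-mass of the pairs inside $v$ whose owners are not frozen. Every admissible pruning satisfies
$$c(C)=g(X)-\sum_{v\in C}g(v)+\theta\,U(C). \tag{2}$$
Given a fresh sample, let $\hat g(v)$ be the $\hat Q$-mass of the same pairs, and let
$$Z_\pi=\max_{v\in\pi}|\hat g(v)-g(v)|.$$
If $R_\pi\le1$, then $g$ and $\hat g$ vanish on $\pi$ and $Z_\pi=0$.

For a pair $e$ inside the top of $\pi$, its *lag* $i_\pi(e)\ge0$ is the scale of its owner minus the scale of $\pi$. The next lemma shows that pairs with large lag may be sampled at a low rate.

**Lemma 10.** *Let $R_\pi>1$ and $\rho\ge1$. After Alg. 1, sample each close pair of lag $i$ inside the top of $\pi$ afresh, at a fixed rate $t_i\ge\rho m2^{-i/2}$. Then for $0<y\le\sqrt{R_\pi}/2$ and $z\ge0$,*
$$\mathbf P\big[Z_\pi\ge z\epsilon W_\pi/\sqrt\rho\big]\le2\exp(48y^2-yz).$$
*The probability is over both samples.*

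Integrating this tail gives
$$\mathbf E\Big(Z_\pi-\frac{z\epsilon W_\pi}{\sqrt\rho}\Big)^+\le\frac{2\epsilon W_\pi}{y\sqrt\rho}\,e^{48y^2-yz},\qquad \sqrt{\mathbf E Z_\pi^2}=O\Big(\frac{\epsilon W_\pi}{\sqrt\rho}\Big), \tag{3}$$
where the second bound uses $y=1/2$.

## V. Query Complexity of Pruning Selection

Both algorithms below minimize a sum over clusters, up to an additive constant. This can be done by the usual bottom-up dynamic program [13].

### A. One round

**Algorithm 2: Sampling once**

1. Calibrate, and run Alg. 1.
2. Sample all of $K$ afresh at rate $m$.
3. Output an admissible pruning minimizing $\hat Q(\mathrm{cut}(C))+\theta U(C)$.

**Theorem 11.** *For $\mu\in(0,1/2]$, $\beta\in(0,1]$ and $\epsilon\in(0,1)$, there is an $\epsilon$-accurate one-round algorithm that makes*
$$O\Big(\frac{\log\log(1/\epsilon)}{\mu\beta\epsilon^2}\Big)$$
*queries.*

*Proof.* Let $\hat C$ be the output of Alg. 2. The error in estimating $g(X)$ cancels when two prunings are compared. By Eqns. 1 and 2, for every $z\ge0$,
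$$c(\hat C)-c(C')\le2\max_C\sum_{v\in C}Z_{\pi(v)}\le4z\epsilon+2\sum_\pi(Z_\pi-z\epsilon W_\pi)^+ .$$
Put $J=3+\log_2(1/\epsilon)$, $y_0=\sqrt{\ln J}$ and $z=49y_0$.

There are at most $J$ scales with $1<R_\pi\le1/\epsilon$. For their chains, apply Eqn. 3 with $\rho=1$ and $y=\min(y_0,\sqrt{R_\pi}/2)\ge1/2$. This gives
$$\mathbf E(Z_\pi-z\epsilon W_\pi)^+\le4\epsilon W_\pi e^{-y^2}\le4\epsilon W_\pi\big(1/J+e^{-R_\pi/4}\big).$$
By Eqn. 1, these terms sum to $O(\epsilon)$.

Now let $R_\pi>1/\epsilon$. Given Alg. 1, the errors along $\pi$, read upwards, are partial sums of independent centred variables. By Doob's inequality, $\mathbf EZ_\pi^2$ is at most $4/m$ times the $Q$-mass inside the top of $\pi$. Also $(Z_\pi-z\epsilon W_\pi)^+\le Z_\pi^2/(\epsilon W_\pi)$. Since $Q(K)\le2$, all the chains of this scale together contribute at most $8/R_\pi$. The sum over such scales is at most $16\epsilon$.

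With Lemma 9 we obtain
$$\mathbf E\,c(\hat C)-c(C^\circ)=O\big(\epsilon\sqrt{\log\log(1/\epsilon)}\big).$$

All the queries can be made in one round. Indeed, the Poisson mean $m/\kappa$ is at most $1/(\mu\beta\epsilon^2|K|)$, which is known in advance. We draw the counts with this larger mean and thin them once $\kappa$ and $\theta$ are known. The expected number of queries is $O(1/(\mu\beta\epsilon^2))$.

By Markov's inequality, the excess cost and the number of queries each exceed $50$ times their expectation bounds with probability at most $0.02$. We abort if the query budget would be exceeded. Finally, we take the working accuracy to be a small constant times $\epsilon/\sqrt{\log\log(1/\epsilon)}$ and apply Lemma 7. □

Alg. 2 is compatible with the hashing sampler of [1]. A Poisson number of independent draws from that sampler, with mean $m$, is a sample at rate $m$ of its output distribution. We may take this distribution as $Q$, so that $K$ need not be constructed. The parameter $\alpha$ is then replaced by the total variation distance between $Q$ and $P^+$.

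**Corollary 12.** *The same guarantee, relative to the best pruning of any of $s$ given trees, is achieved in one round with $O\big((\mu^{-1}\log\log(1/\epsilon)+\log s)/(\beta\epsilon^2)\big)$ queries.*

*Proof.* Run the algorithm of Thm. 11 on every tree, using the same samples. We need only the run on a tree containing the overall minimizer of $c$ to succeed. In the same round, take one more sample of $K$ at a rate $t=O(\log s/\epsilon^2)$. By Thm. 16(a), it misestimates the cost of a given candidate by more than $\epsilon$ with probability at most $2e^{-\epsilon^2t/8}$. Take a union bound over the $s$ candidates, return the one with the least estimated cost, and rescale $\epsilon$ by a constant. □

### B. Adaptive queries

Call a chain *live* if $R_\pi>1$ and its top contains a close pair. On the other chains $g=0$, and we set $\hat g=0$. The *price* of a live chain is
$$k_\pi=\frac1{|K|}\sum_{e\in K\text{ inside the top of }\pi}2^{-i_\pi(e)/2}.$$
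A pair lies inside at most one top of each scale. Hence
$$\sum_\pi k_\pi\le\sum_{i\ge0}2^{-i/2}<4. \tag{4}$$

The algorithm repeatedly selects the pruning that currently looks best. A chain is estimated again, more accurately, when it has been selected often enough relative to its price.

**Algorithm 3: Sampling in proportion to use**

1. Calibrate, and run Alg. 1. Choose a positive integer $N\ge\max_\pi W_\pi/k_\pi$, where $\pi$ ranges over live chains. Set all counters $n_\pi$ to $0$.
2. For $t=1,\dots,N$:
   - For each live $\pi$, let $\rho_\pi$ be the largest power of two that is at most $1+n_\pi W_\pi/(Nk_\pi)$.
   - If $t=1$ or $\rho_\pi$ has changed, sample each close pair $e$ inside the top of $\pi$ afresh at rate $\rho_\pi m2^{-i_\pi(e)/2}$. Use this sample to recompute $\hat g$ on the nodes of $\pi$ only.
   - Let $C_t$ be an admissible pruning minimizing $\theta U(C)-\sum_{v\in C}\hat g(v)$.
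   - Increase $n_{\pi(v)}$ by one for each $v\in C_t$.
3. Output $C_t$ for a uniformly random $t$.

**Theorem 13.** *For $\mu\in(0,1/2]$, $\beta\in(0,1]$ and $\epsilon\in(0,1)$, there is an $\epsilon$-accurate adaptive algorithm that makes $O(1/(\mu\beta\epsilon^2))$ queries.*

*Proof.* We first count the queries. The sample for $\pi$ at level $\rho$ takes at most $\rho mk_\pi/\beta$ queries in expectation, and the decision to take it is made before it is drawn. The levels used by $\pi$ sum to at most twice its final level. By Eqns. 1 and 4, the final levels satisfy
$$\sum_\pi k_\pi\rho_\pi\le\sum_\pi k_\pi+\frac1N\sum_\pi n_\pi W_\pi\le6 .$$
So the loop makes at most $12m/\beta$ queries in expectation.

For the error analysis, imagine that the samples for all live $\pi$ and all $\rho\in\{1,2,4,\dots\}$ are drawn in advance. Let $Z_{\pi,\rho}$ be their errors, with $Z_{\pi,\rho}=0$ on the other chains. By Eqn. 2 and the choice of $C_t$,
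$$c(C_t)-c(C')\le\sum_{v\in C_t}Z_{\pi(v),\rho_{\pi(v)}}+\sum_{v\in C'}Z_{\pi(v),\rho_{\pi(v)}}, \tag{5}$$
where the levels are those of step $t$.

While $\pi$ is at level $\rho$, its counter stays in an interval of length $\rho Nk_\pi/W_\pi\ge1$. So $\pi$ is selected at most $2\rho Nk_\pi/W_\pi$ times at that level. The average over $t$ of the first sum in Eqn. 5 is therefore at most
$$2\epsilon+\sum_\pi\sum_\rho\frac{2\rho k_\pi}{W_\pi}\,(Z_{\pi,\rho}-\epsilon W_\pi)^+ .$$
The coefficients here are not random. By Eqn. 3 with $y=1/2$ and $z=\sqrt\rho$, the expectation is at most
$$2\epsilon+8e^{12}\epsilon\sum_\pi k_\pi\sum_\rho\sqrt\rho\,e^{-\sqrt\rho/2}=O(\epsilon).$$

For the second sum, let $Z_\pi^*=\sum_\rho Z_{\pi,\rho}$. By Eqn. 3 and Minkowski's inequality, its $L^2$ norm is $O(\epsilon W_\pi)$. Every cluster of $C'$ is a cluster of the fixed pruning $C^\circ$ or the top of a spoiled chain. By Cauchy–Schwarz and Lemma 9, the second sum has expectation at most
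$$\sum_{v\in C^\circ}O(\epsilon W_{\pi(v)})+\sum_{\pi:R_\pi>1}O(\epsilon W_\pi/R_\pi)=O(\epsilon).$$

Hence the output satisfies $\mathbf E\,c(\hat C)-c(C^\circ)=O(\epsilon)$. We conclude as in Thm. 11, using Markov's inequality and Lemma 7, and rescaling $\epsilon$ by a constant. □

## VI. Lower Bound

**Theorem 14.** *There are absolute constants $c_0,\epsilon_0>0$ such that the following holds. Let $\mu,\beta\in(0,1/2]$, $0<\epsilon\le\epsilon_0$ and $r\ge1$. If an $\epsilon$-accurate $r$-round algorithm makes at most $q$ queries, then*
$$q\ge c_0\,\frac{\log^{(r+1)}(1/\epsilon)}{\mu\beta\epsilon^2}.$$
*In particular, adaptive algorithms need $c_0/(\mu\beta\epsilon^2)$ queries. The bound holds already for one binary tree and one Jaccard metric on $n=O(1/(\mu\beta\epsilon^3))$ records, with $\alpha=0$ and target clusters of size at most two.*

### A. The construction

We arrange that, before a small perturbation, all prunings within a band of $2\ell$ depths have nearly the same loss. We then make a few randomly chosen nodes slightly better places to cut. Negative close pairs are distributed so that every depth is equally expensive to examine.

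In this section, put
$$\theta=\frac{1-\mu}\mu,\quad \eta=100\epsilon,\quad \ell=\Big\lfloor\tfrac14\log_2\tfrac1\epsilon\Big\rfloor,\quad k=\Big\lfloor\tfrac1\beta\Big\rfloor-1,\quad h=\Big\lceil\tfrac{10^6}{\epsilon^2}\Big\rceil .$$
Then $k\theta\ge1/(6\mu\beta)$. Choose $\epsilon_0$ so that $\ell\ge8$ and $32\ell4^\ell\eta\le1$ for all $\epsilon\le\epsilon_0$. Define $j_0$ by $8\theta\ell\le2^{j_0}<16\theta\ell$, and let $D=j_0+2\ell$.

**The tree.** The tree is complete and binary down to depth $D+1$. Each node at that depth contains $2\ell h(1+k)$ records, arranged in an arbitrary binary tree. Nodes at depth $D$ are *cells*. Nodes at depths $j_0,\dots,D-1$ are *active*. Every active node satisfies
$$4\eta\le\theta w_v\le1/(8\ell). \tag{6}$$

**The metric.** In each node of depth $D+1$, reserve $2\ell h$ records for depth $D$ and $kh$ records for each active depth. At each node of depth $j\in[j_0,D]$, match the records reserved for $j$ in its left child with those in its right child. Let $K$ be the resulting perfect matching.

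The cells together own $N_0=2\ell h2^D$ pairs of $K$. An active node $v$ owns $kN_0w_v/(2\ell)$ of them. The number of records is
$$n=2(1+k)N_0=O\Big(\frac{\ell^24^\ell}{\mu\beta\epsilon^2}\Big)=O\Big(\frac1{\mu\beta\epsilon^3}\Big).$$
Give each record one private token and six tokens shared only with its partner. Partners are then at Jaccard distance $\lambda=1/4$, and all other pairs are at distance $1$.

**The target.** A *gadget* consists of a node $u$ at depth $j_0+2i$, where $0\le i<\ell$, and its two children. We identify it with $u$, so that $\sum_uw_u=\ell$. Mark each gadget independently with probability $1/\ell$. In a marked gadget, put $s_u=-1$ and put $s_v=1$ for both children. In an unmarked gadget all three values are $0$. For active $v$, define
$$a_v=\theta w_v^2/2+\eta s_vw_v .$$
The sum of these numbers does not depend on the marks, and it is at most $\theta2^{-j_0}\le1/8$. Write it as $1-1/\sigma$, where $1\le\sigma\le8/7$. Put $a_v=2^{-D}/\sigma$ for cells and $a_v=0$ for all remaining nodes. Then $\sum_va_v=1$.

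All close pairs owned by cells are positive. Given the marks, each close pair owned by an active node $v$ is positive independently with probability
$$p_v=\frac{\sigma\ell}k\,(\theta w_v+2\eta s_v). \tag{7}$$
All other pairs are negative. By Eqn. 6, marking changes $p_v$ by at most half of its unmarked value, and $0<p_v\le1/2$. Given the marks, every node $v$ owns $\sigma N_0a_v$ positive pairs in expectation.

The positive pairs form a matching, so they define a clustering. They are all close, and they make up at least a fraction $1/(1+k)\ge\beta$ of $K$. Also $n-1\ge2\theta h$, so $\gamma_0\le1/(n-1)\le\mu$. Every outcome is therefore a valid instance with $\alpha=0$.

Let $G(C)$ be the total weight of the clusters of $C$ that are children in marked gadgets. Let $G^*$ be the fraction of records that lie in some marked gadget. The next lemma, proved in the appendix, says that a good pruning has to find the marks.

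**Lemma 15.** *With probability at least $0.99$, every pruning $C$ with excess loss at most $\mu\epsilon$ satisfies $G(C)\ge G^*-0.02$.*

### B. The cost of finding the marks

*Proof of Thm. 14.* Each record lies in $\ell$ gadgets, so $\mathbf EG^*=1-(1-1/\ell)^\ell\ge0.63$. By Lemma 15 and $G^*\le1$, the output of an $\epsilon$-accurate algorithm satisfies
$$\mathbf E\,G(\hat C)\ge0.63-0.02-0.1-0.01=1/2 .$$
Fix the algorithm's coins so that this still holds. We may assume that it never repeats a query.

**A random gadget.** Independently of everything else, choose a gadget $u$ with probability $w_u/\ell$. Let $\mathbf P_1$ and $\mathbf P_0$ be the laws conditioned on $u$ being marked and unmarked, respectively. Let $f\in[0,1]$ be the fraction of $u$ covered by those of its children that are clusters of $\hat C$.

Each gadget is marked with probability $1/\ell$, so $\mathbf E_1f=\mathbf E\,G(\hat C)$. The clusters of $\hat C$ have total weight one, so $\mathbf Ef\le1/\ell$. Since $\mathbf P\ge\mathbf P_0/2$, we get
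$$\mathbf E_1f\ge1/2,\qquad\mathbf E_0f\le2/\ell. \tag{8}$$

**Information per query.** Call a query *relevant* if it is a close pair owned by a node of the gadget $u$. Given $u$, under either law the labels of these pairs are independent of each other and of all other labels. The other labels have the same joint distribution under both laws.

A relevant pair is positive with some probability $p$ under $\mathbf P_0$ and $p'$ under $\mathbf P_1$. By Eqn. 7, $|p-p'|=2\sigma\ell\eta/k$ and $p\ge\sigma\ell\theta w_u/(2k)$. Also $p'\ge p/2$ and $p,p'\le1/2$. Hence the $\chi^2$-divergence between the two answers, in either direction, is at most
$$\frac{4(p-p')^2}p\le\frac{40\,\ell\eta^2}{k\theta w_u}=:I_u .$$
Let $S_t$ be $I_u$ times the number of relevant queries in the first $t$ rounds. A query is relevant to at most one gadget, so $\mathbf ES_r\le40\eta^2q/(k\theta)$. Therefore
$$\mathbf E_0S_r\le B:=\frac{80\eta^2q}{k\theta}=O(\mu\beta\epsilon^2q). \tag{9}$$

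By the chain rule, the divergence $\mathrm{KL}(\mathbf P_0\|\mathbf P_1)$, restricted to $u$ and the transcript, is at most $B$. Eqn. 8 and Pinsker's inequality give $1/4\le\sqrt{B/2}$, that is, $B\ge1/8$. This proves the adaptive bound.

**Limited rounds.** Let $\mathcal H_t$ be generated by $u$ and the answers of the first $t$ rounds. Let $\Lambda_t$ be the likelihood ratio of $\mathbf P_1$ to $\mathbf P_0$ on $\mathcal H_t$, so $\Lambda_0=1$. The queries of round $t$, and hence $S_t$, are determined by $\mathcal H_{t-1}$.

Under $\mathbf P_1$, each relevant answer contributes to $\Lambda_t$ an independent factor of mean $1+\chi^2\le e^{I_u}$. So $\Lambda_te^{-S_t}$ is a supermartingale. With $\mathbf P_1$-probability at least $0.9$,
$$\Lambda_t\le10e^{S_t}\quad\text{for all }t. \tag{10}$$

Put $b_0=0$, $b_1=1000B\ge125$, and $b_{t+1}=e^{3b_t}$ for $t\ge1$. The event
$$E_t=\{S_t>b_t,\ \Lambda_{t-1}\le10e^{b_{t-1}}\}$$
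belongs to $\mathcal H_{t-1}$. By a change of measure and Eqn. 9,
$$\mathbf P_1(E_t)\le10e^{b_{t-1}}\,\mathbf P_0(S_t>b_t)\le10e^{b_{t-1}}B/b_t .$$
The last expression is $0.01$ for $t=1$ and at most $0.01e^{-b_{t-1}}$ for $t\ge2$. These bounds sum to at most $0.02$.

If Eqn. 10 holds and no $E_t$ occurs, induction gives $S_t\le b_t$ for all $t$. Then $\Lambda_r\le10e^{b_r}$. By Eqn. 8,
$$\tfrac12\le\mathbf E_1f\le0.12+10e^{b_r}\,\mathbf E_0f\le0.12+20e^{b_r}/\ell ,$$
so $\ell\le53e^{b_r}$. Since $\ln(1/\epsilon)\le4\ell$, it follows that $\log\log(1/\epsilon)\le4b_r$. Finally, $\log(4b_{t+1})\le4b_t$ for $t\ge1$. Taking $r-1$ more logarithms gives
$$\log^{(r+1)}(1/\epsilon)\le4b_1=4000B .$$
Eqn. 9 completes the proof. □

### C. Consequences

**Rounds.** An algorithm with the optimal $O(1/(\mu\beta\epsilon^2))$ queries needs $\log^*(1/\epsilon)-O(1)$ rounds. No fixed number of rounds suffices.

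**Dependence on the size of the dataset.** Treat $\beta$ and $\epsilon$ as constants. The instances above have $n=\Theta(1/\mu)$ and $\gamma_0=\Theta(\mu)$. So $\Omega(n)$ queries are necessary for a weighting within a constant factor of the plain correlation loss. Size-independent bounds rely on keeping $\mu$ bounded away from zero.

**Linkage trees.** For $\beta\le1/6$, the query bound also holds, for a different metric, when $T$ is the single-linkage tree of that metric. Build the instance with $3\beta$ in place of $\beta$. Choose one pair owned by each internal node, and give these pairs distinct distances in $[1,1.25]$ that increase with the size of the owner. Put the other matched pairs at distance $\lambda=1.5$ and all remaining pairs at distance $2$. This is a metric, and single linkage returns $T$. The number of close pairs at most triples, so the metric is $(0,\beta)$-informative. The rest of the proof is unchanged.

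## VII. Conclusion

We studied the selection of a pruning under the normalized correlation loss and an informative metric. For $\gamma_0\le\mu\le1/2$, $\beta\le1/2$ and small $\epsilon$, the query complexity is $\Theta(\log\log(1/\epsilon)/(\mu\beta\epsilon^2))$ in one round and $\Theta(1/(\mu\beta\epsilon^2))$ with full adaptivity. Neither rate involves the VC-dimension, which can be linear in the number of records.

Two questions remain. We do not know whether Thm. 14 is tight for each fixed $r\ge2$. Also, Alg. 3 uses the set of close pairs explicitly, and we do not know whether its query bound can be reached with the pre-processing of [1] alone.

## Appendix

### A. Proofs of theorems and lemmas

**Proof of Lemma 7.** We have $U(C)=\gamma_0P^+(\mathrm{in}(C))+(1-\gamma_0)P^-(\mathrm{in}(C))$. Eliminating $P^-$ shows that, up to an additive constant,
$$L(C)=A\big[P^+(\mathrm{cut}(C))+\theta_*U(C)\big],$$
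where
$$A=\mu+\frac{\gamma_0(1-\mu)}{1-\gamma_0}\le2\mu,\qquad\theta_*=\frac{1-\mu}{\mu+(1-2\mu)\gamma_0}.$$

Query $\lceil100/(\beta\epsilon^2)\rceil$ independent uniform pairs of $K$. Let $\kappa$ be $|K|$ times the larger of $\beta$ and the observed positive fraction. Also query $\lceil100/(\mu\epsilon^2)\rceil$ independent uniform pairs of records. Let $\hat\gamma$ be the smaller of $\mu$ and their positive fraction. Define $\theta$ as $\theta_*$ with $\hat\gamma$ in place of $\gamma_0$. Then $1\le1/(2\mu)\le\theta\le1/\mu$.

By Chebyshev's inequality, with probability at least $0.98$ we have both $|\kappa-|K^+||\le\epsilon|K^+|$ and $|\hat\gamma-\gamma_0|\le\epsilon\mu$. In that case $Q(K)\le2$ and $|\theta/\theta_*-1|\le\epsilon$.

Let $P$ be uniform on $K^+$, and put $c_P(C)=P(\mathrm{cut}(C))+\theta_*U(C)$. Then $(1-2\epsilon)c_P\le c\le(1+2\epsilon)c_P$. The clustering into singletons shows that $\min c_P\le1$. As $\epsilon\le1/4$,
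$$c_P(C)-\min c_P\le2\big(c(C)-\min c\big)+8\epsilon .$$
The distributions $P$ and $P^+$ differ by at most $\alpha$ on every set. Passing from $P$ to $P^+$ adds at most $2\alpha$ to the right side. Multiplying by $A\le2\mu$ gives the lemma. □

**Proof of Lemma 9.** The top of a spoiled chain is split by $C^\circ$, so it is a union of clusters of $C^\circ$. Hence $C'$ is a pruning. A node split by $C'$ is also split by $C^\circ$, and it is not contained in the top of a spoiled chain. So it is not frozen.

Merging the top of a chain $\pi$ increases $\theta U$ by at most $\tau_\pi$ and cuts no new pair. Thus
$$c(C')\le c(C^\circ)+\sum_{\pi\text{ spoiled}}\tau_\pi .$$

Suppose that $R_\pi>1$ and that $C^\circ$ splits some node of $\pi$. Let $v$ be the lowest such node. All of $H(v)$ is cut by $C^\circ$. So $Q(H(v))\le\tau_\pi$, since otherwise merging the top would lower the cost. If $\pi$ is spoiled, then $\hat Q(H(v))>2\tau_\pi$. The variance of $\hat Q(H(v))$ is at most $\tau_\pi/m$. By Chebyshev's inequality, this event has probability at most $1/(m\tau_\pi)=R_\pi^{-2}$.

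Since $\tau_\pi=\epsilon R_\pi W_\pi$, Eqn. 1 shows that a scale with $R_\pi=R$ adds at most $2\epsilon\min(R,1/R)$ to the expected cost. The values of $R$ form a geometric progression with ratio two. The total is therefore at most $8\epsilon$. □

**Proof of Lemma 10.** The proof has two steps.

**S.1** *The unfrozen mass is small.* For a chain $\pi'$ with $R_{\pi'}>1$, let $M_{\pi'}$ be the $Q$-mass owned by its unfrozen nodes. Different chains own disjoint sets of pairs, so these variables are independent.

The sets $H(v)$ grow as $v$ moves down the chain, so the unfrozen nodes form an initial segment. If $M_{\pi'}>x\ge0$, then the first node $v$ with $Q(H(v))>x$ is unfrozen. For this node, $Y=m\hat Q(H(v))$ is Poisson with mean above $mx$, and being unfrozen means that $Y\le2R_{\pi'}^2$. Markov's inequality for $e^{-Y}$ gives
$$\mathbf P[M_{\pi'}>x]\le\exp(2R_{\pi'}^2-0.6\,mx).$$
So $mM_{\pi'}$ is stochastically dominated by $\frac{10}3R_{\pi'}^2$ plus an exponential variable of mean $5/3$. For $0\le\psi\le m/4$, using $1/m\le\tau_{\pi'}$, we get
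$$\mathbf E\,e^{\psi M_{\pi'}}\le\frac{\exp(\frac{10}3\psi\tau_{\pi'})}{1-5\psi/(3m)}\le\exp(7\psi\tau_{\pi'}). \tag{11}$$

**S.2** *The fresh sample is accurate.* Put $\phi=y\sqrt\rho/(\epsilon W_\pi)$. A pair of lag $i$ with an unfrozen owner has $2^i<R_\pi$. For such $i$,
$$\frac\phi{t_i}\le\frac{y2^{i/2}}{R_\pi}\le\frac12,\qquad\psi_i:=\frac{\phi^2}{t_i}\le\frac{y^22^{i/2}}{\tau_\pi}\le\frac m4 .$$

Condition on Alg. 1. As $v$ moves up $\pi$, the errors $\hat g(v)-g(v)$ are partial sums of the independent centred variables $\hat Q(e)-Q(e)$. Applying Thm. 16(a) and (b) to both signs gives
$$\mathbf P[Z_\pi\ge x\mid\text{Alg. 1}]\le2e^{-\phi x}\exp\Big(\sum_{\pi'}\psi_{i(\pi')}M_{\pi'}\Big).$$
Here $\pi'$ ranges over the chains inside the top of $\pi$ with $R_{\pi'}>1$, and $i(\pi')$ is the difference of the two scales.

At difference $i$ there are at most $2^{i+1}$ such chains, and each has $\tau_{\pi'}=4^{-i}\tau_\pi$. By independence and Eqn. 11, the last exponential has expectation at most
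$$\exp\Big(14y^2\sum_{i\ge0}2^{-i/2}\Big)\le e^{48y^2}.$$
Taking $x=z\epsilon W_\pi/\sqrt\rho$ finishes the proof. □

**Proof of Lemma 15.** Define
$$\bar c(C)=\sum_{v\text{ split by }C}a_v+\theta\sum_{v\in C}w_v^2 .$$
Build $C$ from $\{X\}$ by successive splits. Splitting a node of depth less than $D$ changes $\bar c$ by $a_v-\theta w_v^2/2$. This is negative at depths less than $j_0$, and it equals $\eta s_vw_v$ at active nodes. So a marked gadget contributes $-\eta$ times the weight of those of its children that are clusters of $C$.

Splitting a cell, along with any nodes below it, adds $2^{-D}/\sigma$ to the first term. It removes at most $\theta4^{-D}\le2^{-D}/8$ from the second. Therefore
$$\bar c(C)\ge\theta2^{-j_0}-\eta G(C), \tag{12}$$
with equality if $C$ splits every node of depth less than $j_0$ and no cell. Let $C^\dagger$ stop at the children of the first marked gadget on each path, and at the cell if the path has no marked gadget. Then $C^\dagger$ attains equality and $G(C^\dagger)=G^*$.

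Next we compare $\bar c$ with $L(C)/\mu=P^+(\mathrm{cut}(C))+\theta P^-(\mathrm{in}(C))$. Both $P^-(\mathrm{in}(C))$ and $\sum_{v\in C}w_v^2$ are within $1/(n-1)$ of $U(C)$. So the second terms differ by at most $2\theta/(n-1)\le1/h$.

Let $Y_v$ be the number of positive pairs owned by $v$, let $Y=\sum_vY_v$, and put
$$\xi=\sum_v\Big|\frac{Y_v}{\sigma N_0}-a_v\Big| .$$
Since $\sum_va_v=1$, we have $\sum_v|Y_v/Y-a_v|\le2\xi$. So the first terms differ by at most $2\xi$, for every $C$.

Only active nodes contribute to $\xi$, and there are fewer than $2^D$ of them. Given the marks, $\mathrm{Var}(Y_v)\le\sigma N_0a_v$. By Cauchy–Schwarz,
$$\mathbf E[\xi\mid\text{marks}]\le\sum_{v\text{ active}}\sqrt{\frac{a_v}{\sigma N_0}}\le\sqrt{\frac{2^D}{N_0}}\le\frac\epsilon{1000}.$$
With probability at least $0.99$ we have $\xi\le\epsilon/10$, and then $|L(C)/\mu-\bar c(C)|\le\epsilon/2$ for all $C$. A pruning with excess loss at most $\mu\epsilon$ then satisfies $\bar c(C)\le\bar c(C^\dagger)+2\epsilon$. By Eqn. 12, $G(C)\ge G^*-2\epsilon/\eta=G^*-0.02$. □

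### B. Technical lemmas and theorems

**Theorem 16** (Standard inequalities [14], [15]).

*(a) If $tY$ is Poisson with mean $ta$ and $|\phi|\le t$, then*
$$\mathbf E\,e^{\phi(Y-a)}=\exp\big(ta(e^{\phi/t}-1-\phi/t)\big)\le e^{a\phi^2/t}.$$

*(b) (Doob) If $V_1,\dots,V_N$ is a martingale and $\phi>0$, then $\mathbf P[\max_iV_i\ge x]\le e^{-\phi x}\,\mathbf Ee^{\phi V_N}$ and $\mathbf E\max_iV_i^2\le4\,\mathbf EV_N^2$.*

*(c) (Ville) A nonnegative supermartingale starting at $1$ ever exceeds $x$ with probability at most $1/x$.*

*(d) For distributions $P$ and $P'$, we have $2\,\mathrm{TV}(P,P')^2\le\mathrm{KL}(P\|P')\le\chi^2(P\|P')$. For Bernoulli distributions with means $p$ and $p'$, the last quantity is $(p-p')^2/(p'(1-p'))$.*
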